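# The price of asymmetry in model-free optimal control of continuous-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-reversed experiments solve finite-horizon linear-quadratic problems without a model when the system is externally symmetric. This paper determines what is lost when it is not. Let $\delta$ bound the weighted distance between the system and its signed transpose. For every $\delta$, an algorithm without tuning parameters is shown to bring the cost within a factor $1+\delta^2$ of the optimum, up to a term that decays exponentially at a rate depending only on the gain. For unit weights and stable $m$-channel systems of possibly infinite order, with a gain bound of at least $\delta$, no deterministic method guarantees a smaller factor from the free response and $m-1$ exact experiments, whereas $m$ experiments give the optimum. This lower bound persists for finite-dimensional systems under arbitrarily small worst-case measurement errors. As $m\to\infty$, randomized methods improve the factor if and only if their number of experiments is a positive fraction of $m$.

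## 1. Introduction

A basic task in data-driven control is to solve the linear-quadratic problem

$$
\underset{u}{\text{minimize}}\quad J(u)=\int_0^T y'(t)Qy(t)+u'(t)Ru(t)\,dt,\qquad y=\mathcal Gu+d, \tag{1}
$$

by experimenting on the system. Here $\mathcal G$ is an unknown linear time-invariant system with $m$ inputs and $m$ outputs, $d$ is its free response, $Q\succeq0$ and $R\succ0$. Exciting the channels one at a time identifies $\mathcal G$, but takes $m$ experiments.

Taghavian, Dörfler and Johansson [1] showed that identification can be avoided if the transfer function satisfies $G=\Sigma G'\Sigma$ for a known signature matrix $\Sigma$. Playing the measured output backwards through the system then produces the gradient of $J$, whatever the number of channels. In practice this symmetry is only approximate: even a reciprocal network loses it when its actuators differ slightly. We therefore ask how well problem (1) can be solved with fewer than $m$ experiments when the asymmetry is merely bounded.

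### 1.1 State-of-the-art

**1.1.1 Adjoint experiments.** Time reversal has been used in learning control for scalar systems [2] and Hamiltonian systems [3]. Recent work on physical backpropagation [4] extends it to other exact symmetries. Without symmetry, the gradient can be assembled from $m^2$ experiments [5], or estimated without bias from one randomized experiment [6]. The analysis in [1] requires exact symmetry.

**1.1.2 Mismatched adjoints.** On an asymmetric system, a reversed experiment applies an incorrect adjoint. This situation is well studied in imaging. Lorenz and Schneppe [7] bound the displacement of the solution in terms of the perturbed dual variable. In our normalization, Naldi and Schneppe [8, Theorem 2.3 and Example 2.4] prove that a unique fixed point exists if the mismatch is below $2$, and that it may fail to exist at $2$. Dong et al. [9] restore convergence by a shift. Krylov methods for mismatched pairs appear in [10], and are combined with Tikhonov regularization in [11].

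We borrow the idea of a shift and the Krylov search space from these works. We have not found in them a sharp bound on the cost ratio, or a comparison with all other methods.

**1.1.3 Lower bounds.** For matrices, least squares without the transpose can require a number of products proportional to the dimension [12, 13]. Prior knowledge of the eigenvalue locations can remove this obstruction for linear equations [14].

These bounds do not transfer directly to (1). One experiment on a time-invariant system reveals the response to every delayed copy of the input, and these copies span an infinite-dimensional space. Statistical lower bounds for control, such as [15], rely on random noise, whereas our main bounds hold for exact data.

### 1.2 Contributions

**1.2.1 Performance guarantee.** Multiplying $R$ by $1+\delta^2$ in the iteration of [1] makes it converge for every asymmetry $\delta$, if the step size is small enough. The limit costs at most $1+\delta^2$ times the optimum, however large the gain is (Lemma 1). Algorithm 1 approaches the same guarantee without knowing $\delta$ or the gain (Theorem 1).

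**1.2.2 Exact price.** Consider unit weights and stable systems of possibly infinite order, with gain at most $\gamma\ge\delta$. No deterministic method improves the factor $1+\delta^2$ before its $m$-th experiment (Theorem 2). Thus, once Algorithm 1 has converged, further experiments do not help in the worst case until there are enough to identify the whole system.

**1.2.3 Measurement noise.** The guarantee degrades continuously under bounded measurement errors. With arbitrarily small errors of this kind, the deterministic lower bound holds for finite-dimensional systems (Theorem 3).

**1.2.4 Randomization.** For the class in 1.2.2, with $\theta m$ experiments, $0<\theta\le1$ and $m\to\infty$, the best expected relative excess cost lies between $(1-\theta)\delta^2/(1+\theta\delta^2)$ and $(1-\theta)\delta^2$ (Theorem 4). We do not determine its exact value for $0<\theta<1$.

### 1.3 Notation

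A prime denotes the transpose, a star the adjoint, and $e_j$ the $j$-th unit vector. A signature matrix is diagonal with entries $\pm1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for $L^2$ norms and the induced operator norms. Hardy spaces refer to the right half-plane, $\|\cdot\|_\infty$ is the $H^\infty$ norm, and a hat denotes the Laplace transform. A function $F$ is real if $F(\bar s)=\overline{F(s)}$.

## 2. Preliminaries

The transfer function $G$ is either proper and real-rational, possibly unstable, or a real element of $H^\infty$. The horizon $T$ is finite.

### 2.1 The space $L^2(0,T)$

Let $\mathcal L=L^2([0,T];\mathbb R^m)$. Define the time reversal $\mathcal Ju(t)=u(T-t)$ and the delays $\mathcal D_\tau u(t)=u(t-\tau)$, $\tau\ge0$, where $u$ vanishes at negative times. The zero-state response $\mathcal G$ is a bounded operator on $\mathcal L$ that commutes with all delays. If $\mathcal G_{\rm t}$ is the operator of $G'(s)$, then

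$$
\mathcal G^*=\mathcal J\mathcal G_{\rm t}\mathcal J. \tag{2}
$$

### 2.2 The space $H^2$

We normalize $H^2$ so that the Laplace transform is an isometry.

**Proposition 1** (Beurling–Lax [16]). *Let $M\neq\{0\}$ be a closed subspace of $H^2(\mathbb C^m)$ with $e^{-s\tau}M\subset M$ for all $\tau\ge0$. Then $M=\Phi H^2(\mathbb C^r)$ for some $r\le m$ and some $m\times r$ function $\Phi\in H^\infty$ with $\Phi(i\omega)^*\Phi(i\omega)=I$ almost everywhere.*

The columns of $\sqrt2\,\Phi/(s+1)$ can be any orthonormal basis of $M\ominus\frac{1-s}{1+s}M$. Hence $\Phi$ can be chosen real if $M$ is generated by real signals.

For $\lambda>0$, let $dP_\lambda=\lambda\,d\omega/(\pi(\lambda^2+\omega^2))$ be the Poisson probability measure. We use the standard facts that, for scalar $D\in H^\infty$,

$$
\log|D(\lambda)|\le\int\log|D(i\omega)|\,dP_\lambda,\qquad \int\log|i\omega+\lambda|\,dP_\lambda=\log 2\lambda. \tag{3}
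$$

### 2.3 Problem statement

Replace $u,y,d$ by $R^{1/2}u,\ Q^{1/2}y,\ Q^{1/2}d$, keeping their names, and assume $d\ne0$. With $\mathcal A=Q^{1/2}\mathcal GR^{-1/2}$, the cost is $J(u)=\|\mathcal Au+d\|^2+\|u\|^2$. The optimal input $u^\star$, output $y^\star$ and cost $J^\star>0$ satisfy

$$
u^\star+\mathcal A^*y^\star=0,\qquad J(u)-J^\star=\|u-u^\star\|^2+\|\mathcal A(u-u^\star)\|^2. \tag{4}
$$

We measure performance by $\operatorname{gap}(u)=J(u)/J^\star-1$.

An *experiment* applies any input $u\in\mathcal L$ from rest and records $\mathcal Gu$ on $[0,T]$. A *learner* is given $d$, performs $N$ adaptively chosen experiments, and returns an input. Its computations are unrestricted. Measurements are exact except in Section 4.2.

## 3. Asymmetric systems

Fix a signature matrix $\Sigma$. Like $\mathcal A$, the operator

$$
\mathcal B=R^{-1/2}\Sigma\mathcal J\mathcal G\mathcal J\Sigma Q^{1/2}
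$$

can be evaluated with one experiment. In our variables, the iteration of [1] is

$$
u_{k+1}=(1-\alpha)u_k-\alpha\mathcal B(\mathcal Au_k+d). \tag{5}
$$

Put $\mathcal E=\mathcal A^*-\mathcal B$. By (2), $\mathcal E^*$ is the operator of the transfer function

$$
Q^{1/2}\bigl(G-\Sigma G'\Sigma\bigr)R^{-1/2}. \tag{6}
$$

We call $\|\mathcal E\|$ the *asymmetry*. It vanishes in the setting of [1]. For a stable system it is at most the $H^\infty$ norm of (6), for every horizon.

**Assumption 1.** $\|\mathcal A\|\le\gamma$, $\|\mathcal B\|\le\gamma$ and $\|\mathcal E\|\le\delta$.

Every system satisfies this assumption for some $\gamma$ and $\delta$, and neither has to be small.

For the lower bounds we take $Q=R=I$ and the class

$$
\mathfrak G_m(\gamma,\delta)=\{G\in H^\infty\text{ real},\ m\times m:\ \|G\|_\infty\le\gamma,\ \|G-\Sigma G'\Sigma\|_\infty\le\delta\}.
$$

Its members satisfy Assumption 1. The *price of asymmetry* is

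$$
\Gamma_{\rm det}(N,m)=\inf_{\text{learners}}\ \sup_{G\in\mathfrak G_m(\gamma,\delta),\ d\in\mathcal L\setminus\{0\}}\operatorname{gap}(u),
$$

where the learners are deterministic and know the class. We define $\Gamma_{\rm ran}(N,m)$ in the same way, using the expected gap of randomized learners with Borel measurable decision rules.

## 4. Main results

Lemma 1 and Theorem 1 use only Assumption 1. They therefore hold for any such pair $\mathcal A,\mathcal B$ of operators between real Hilbert spaces, a fact that we use twice later. We first study the fixed point of (5) after $R$ is replaced by $\mu^2R$, where $\mu=\sqrt{1+\delta^2}$.

**Lemma 1.** *Let Assumption 1 hold. The equation*

$$
\mu^2\bar u+\mathcal B(\mathcal A\bar u+d)=0 \tag{7}
$$

*has a unique solution, and*

$$
J(\bar u)-J^\star+\delta^2\|\bar u\|^2\le\|\mathcal Ey^\star\|^2+\delta^2\|u^\star\|^2\le\delta^2J^\star. \tag{8}
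$$

*Proof.* We have

$$
\langle\mathcal{BA}u,u\rangle\ge\|\mathcal Au\|^2-\delta\|\mathcal Au\|\|u\|\ge-\tfrac14\delta^2\|u\|^2.
$$

Thus $\mathcal N=\mathcal I+\mu^{-2}\mathcal{BA}$ satisfies $\langle\mathcal Nu,u\rangle\ge\frac34\|u\|^2$ and is invertible, which gives existence and uniqueness.

Let $x=\bar u-u^\star$. Subtracting the first equation of (4) from (7) gives

$$
x+\mathcal A^*\mathcal Ax=\mathcal Ey^\star+\mathcal{EA}x-\delta^2\bar u.
$$

Take the inner product with $2x$ and use

$$
\begin{aligned}
2\langle x,\mathcal Ey^\star\rangle&\le\|x\|^2+\|\mathcal Ey^\star\|^2,\\
2\langle x,\mathcal{EA}x\rangle&\le\delta^2\|x\|^2+\|\mathcal Ax\|^2,\\
2\langle x,\bar u\rangle&=\|x\|^2+\|\bar u\|^2-\|u^\star\|^2.
\end{aligned}
$$

The terms $\delta^2\|x\|^2$ cancel, leaving

$$
\|x\|^2+\|\mathcal Ax\|^2+\delta^2\|\bar u\|^2\le\|\mathcal Ey^\star\|^2+\delta^2\|u^\star\|^2.
$$

Now apply (4) and $J^\star=\|y^\star\|^2+\|u^\star\|^2$. ∎

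**Remark 1** (Inflated input weight). With $\mu^2R$ in place of $R$, iteration (5) has the error operator $\mathcal I-\alpha\mathcal N$. Its squared norm is at most $1-\frac32\alpha+\alpha^2(1+\gamma^2)^2$. The iteration thus converges to $\bar u$ whenever $0<\alpha<\frac32(1+\gamma^2)^{-2}$.

This modification needs bounds on $\delta$ and $\gamma$. However, the space explored by the iteration from $u_0=0$ depends on neither the inflation nor the step size. The following algorithm minimizes the true cost over that space. It is a variant of the methods in [10, 11], and we claim novelty only for its analysis.

**Algorithm 1** ($2k$ experiments).

1. Set $p_1=d/\|d\|$.
2. For $j=1,\dots,k$:
   - Measure $\mathcal Bp_j$ and orthonormalize it against $q_1,\dots,q_{j-1}$ to obtain $q_j$.
   - Measure $\mathcal Aq_j$ and orthonormalize it against $p_1,\dots,p_j$ to obtain $p_{j+1}$.
3. Return $u_k=\sum_jc_jq_j$, where $c\in\mathbb R^k$ minimizes $\|d+\sum_jc_j\mathcal Aq_j\|^2+|c|^2$.

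If an orthogonalization leaves no remainder, that vector and all later ones are set to zero, and the remaining experiments are skipped.

**Theorem 1.** *Let Assumption 1 hold and put $r_k=r_k(\gamma)=\sqrt{1+\gamma^2}\,e^{-k/(4\gamma+7)}$. The output of Algorithm 1 satisfies*

$$
\sqrt{J(u_k)-J^\star}\le\bigl(\|\mathcal Ey^\star\|^2+\delta^2\|u^\star\|^2\bigr)^{1/2}+r_k\sqrt{J^\star}. \tag{9}
$$

*In particular, $\operatorname{gap}(u_k)\le(\delta+r_k)^2$.*

*Proof.* The input $u_k$ minimizes $J$ over $U_k=\operatorname{span}\{q_1,\dots,q_k\}$, so it suffices to find an element of $U_k$ close to $\bar u$. We construct one with the extragradient method [17]. Let

$$
\mathcal M=\begin{bmatrix}\mathcal I&\mathcal B/\mu\\-\mathcal A/\mu&\mathcal I\end{bmatrix},\qquad 
\bar z=\begin{bmatrix}\mu\bar u\\ \mathcal A\bar u+d\end{bmatrix},\qquad 
b=\begin{bmatrix}0\\d\end{bmatrix}.
$$

Then $\mathcal M\bar z=b$ by (7), and $\|\bar z\|^2=J(\bar u)+\delta^2\|\bar u\|^2\le\mu^2J^\star$ by (8). Moreover,

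$$
\|\mathcal M\|\le1+\gamma,\qquad\langle\mathcal Mz,z\rangle\ge\Bigl(1-\frac{\delta}{2\mu}\Bigr)\|z\|^2\ge\tfrac12\|z\|^2.
$$

Set $\tau=1/(2+2\gamma)$ and $\mathcal P=\mathcal I-\tau\mathcal M+\tau^2\mathcal M^2$. For any $z$, put $w=z-\tau\mathcal Mz$, so that $\mathcal Pz=z-\tau\mathcal Mw$. Expanding the square gives

$$
\begin{aligned}
\|\mathcal Pz\|^2&=\|z\|^2-2\tau\langle\mathcal Mw,w\rangle-\|z-w\|^2+\tau^2\|\mathcal M(z-w)\|^2\\
&\le\|z\|^2-\tau\|w\|^2-\tfrac34\|z-w\|^2\\
&\le\Bigl(1-\frac1{1/\tau+4/3}\Bigr)\|z\|^2.
\end{aligned}
$$

The last step applies the Cauchy–Schwarz inequality to $\|z\|\le\|w\|+\|z-w\|$. Hence $\|\mathcal P\|\le e^{-1/(4\gamma+7)}$.

The vector $z_k=\bar z-\mathcal P^k\bar z$ is a polynomial in $\mathcal M$ of degree less than $2k$, applied to $b$. The first component of $(\mathcal M-\mathcal I)^lb$ is zero for even $l$, and a multiple of $(\mathcal{BA})^j\mathcal Bd\in U_{j+1}$ for $l=2j+1$. So the first component of $z_k$ equals $\mu\tilde u$ for some $\tilde u\in U_k$, and

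$$
\|\tilde u-\bar u\|\le\|\mathcal P\|^k\|\bar z\|/\mu\le e^{-k/(4\gamma+7)}\sqrt{J^\star}.
$$

By (4), $\sqrt{J(u)-J^\star}$ is the distance from $u$ to $u^\star$ in a norm bounded by $\sqrt{1+\gamma^2}\,\|\cdot\|$. The triangle inequality and (8) give (9) for $\tilde u$, and hence for $u_k$. ∎

**Remark 2** (Number of experiments). The bound $\operatorname{gap}(u_k)\le(\delta+\epsilon)^2$ holds once $k\ge(4\gamma+7)\log(\sqrt{1+\gamma^2}/\epsilon)$, regardless of the order and of $m$. Since the algorithm does not use $\delta$, the bound holds with the true asymmetry of the system at hand. We do not claim that the rate $r_k$ is optimal.

### 4.1 Lower bound

We now show that any $m-1$ inputs leave some system of unit gain undetected, although that system can produce a prescribed output with almost full efficiency. The output is fixed before the inputs are chosen:

$$
\phi_\lambda(t)=\sqrt{2\lambda}\,e^{\lambda(t-T)},\quad t\in[0,T],\qquad\|\phi_\lambda\|^2=1-e^{-2\lambda T}.
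$$

**Lemma 2.** *Let $N<m$, $x_1,\dots,x_N\in\mathcal L$ and $\lambda>0$. There are a real $1\times m$ transfer function $v$ with $\|v\|_\infty\le1$ and an input $w\in\mathcal L$ with $\|w\|\le1$ such that the operator $\mathcal V$ of $v$ on $[0,T]$ satisfies*

$$
\mathcal Vx_i=0\quad(i=1,\dots,N),\qquad\|\mathcal Vw-\phi_\lambda\|\le e^{-\lambda T/m}.
$$

*Proof.* Extend the $x_i$ by zero. Let $M\subset H^2(\mathbb C^m)$ be the closed span of $e^{-sT}H^2(\mathbb C^m)$ and all $e^{-s\tau}\hat x_i$, $\tau\ge0$. By Proposition 1, $M=\Phi H^2$ with $\Phi$ real.

Since $M$ contains $e^{-sT}H^2(\mathbb C^m)$, the function $\Phi$ is square, and $\Psi=e^{-sT}\Phi^{-1}$ maps $H^2$ into itself. Its boundary values are unitary, so $\Psi\in H^\infty$ and $\|\Psi\|_\infty=1$. Also $\Psi\hat x_i\in e^{-sT}H^2$, which means that the response of $\Psi$ to every $x_i$ vanishes on $[0,T]$.

We claim that all $f_1,\dots,f_m\in M$ satisfy

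$$
\bigl|\det[f_1(\lambda),\dots,f_m(\lambda)]\bigr|\le e^{-\lambda T}\prod_{j=1}^m\frac{\|f_j\|}{\sqrt{2\lambda}}. \tag{10}
$$

Both sides are continuous on $H^2$. We may therefore assume that $f_j=\sum_ia_{ij}\hat x_i+e^{-sT}h_j$, where the $a_{ij}$ are finite combinations of delays and $h_j\in H^2\cap H^\infty$. The $\hat x_i$ are bounded because the $x_i$ are integrable.

Expand the determinant column by column. The term containing no $h_j$ vanishes, since its $m$ columns lie pointwise in a space of dimension at most $N<m$. Hence $\det[f_1,\dots,f_m]=e^{-sT}D$ with $D\in H^\infty$. By (3), Hadamard's inequality and Jensen's inequality,

$$
\log|D(\lambda)|\le\sum_j\Bigl(\tfrac12\int\log\bigl((\omega^2+\lambda^2)|f_j(i\omega)|^2\bigr)dP_\lambda-\log2\lambda\Bigr)\le\sum_j\log\frac{\|f_j\|}{\sqrt{2\lambda}}.
$$

This proves (10).

Applying (10) to the unit vectors $f_j=\sqrt{2\lambda}\,\Phi e_j/(s+\lambda)$ gives $|\det\Phi(\lambda)|\le e^{-\lambda T}$. So there is a real unit vector $a$ with $|\Phi(\lambda)a|\le e^{-\lambda T/m}$. Define

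$$
v=a'\Psi,\qquad\hat w(s)=\sqrt{2\lambda}\,\frac{\Phi(s)-\Phi(\lambda)}{\lambda-s}\,a.
$$

Then $\mathcal Vx_i=0$ for all $i$. The function $\hat w$ is the orthogonal projection onto $H^2$ of the unit vector $\sqrt{2\lambda}\,\Phi a/(\lambda-s)\in L^2(i\mathbb R)$, so $\|w\|\le1$. On the imaginary axis,

$$
v\hat w=\frac{\sqrt{2\lambda}\,e^{-sT}}{\lambda-s}-\frac{\sqrt{2\lambda}\,v(s)\Phi(\lambda)a}{\lambda-s}.
$$

The first term is the transform of $\sqrt{2\lambda}\,e^{\lambda(t-T)}\mathbf 1_{t\le T}$. The second has norm at most $|\Phi(\lambda)a|$. Restricting to $[0,T]$ and using causality completes the proof. ∎

**Theorem 2.** *Let $Q=R=I$ and $0<\delta\le\gamma$. For every horizon and every signature matrix,*

$$
\delta^2\le\Gamma_{\rm det}(N,m)\le\bigl(\delta+r_{\lfloor N/2\rfloor}\bigr)^2\quad\text{if }N<m,\qquad\Gamma_{\rm det}(N,m)=0\quad\text{if }N\ge m.
$$

*Proof.* The upper bound is Theorem 1. If $N\ge m$, apply a unit step to each channel in turn. The delays of these inputs span a dense subspace of $\mathcal L$, so the data determine $\mathcal G$ and hence $u^\star$.

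For the lower bound we use an adversary argument in the manner of [18]. Give the learner $d=e_1\phi_\lambda$ and answer every experiment with zero. Let $x_1,\dots,x_N$ be its test inputs and $u$ its final output. Take $v,w$ from Lemma 2 and set $G_\pm=\pm\delta e_1v$. Both systems are consistent with the answers.

Write $v=[v_1\ \ v_2]$ and $\Sigma=\operatorname{diag}(\sigma_1,\Sigma_2)$, with $v_1$ and $\sigma_1$ scalar. Then

$$
G_\pm-\Sigma G_\pm'\Sigma=\pm\delta\begin{bmatrix}0&v_2\\-\sigma_1\Sigma_2v_2'&0\end{bmatrix}
$$

has norm $\delta\|v_2\|_\infty\le\delta$. Since also $\|G_\pm\|_\infty\le\delta\le\gamma$, both systems belong to $\mathfrak G_m(\gamma,\delta)$.

Their costs satisfy $J_+(u)+J_-(u)\ge2\|\phi_\lambda\|^2$, because the cross terms cancel. On the other hand, the input $\mp\delta w/\mu^2$ applied to $G_\pm$ gives an output within $e^{-\lambda T/m}$ of $e_1\phi_\lambda/\mu^2$. Therefore $\sqrt{J_\pm^\star}\le\mu^{-1}+e^{-\lambda T/m}$. For at least one of the two systems,

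$$
1+\operatorname{gap}(u)\ge\frac{1-e^{-2\lambda T}}{(\mu^{-1}+e^{-\lambda T/m})^2}.
$$

The right-hand side tends to $1+\delta^2$ as $\lambda\to\infty$. ∎

**Remark 3** (Small gain). If $0<\gamma<\delta$, then $\Gamma_{\rm det}(N,m)=\gamma^2$ for all $N<m$. Indeed, the class contains $\mathfrak G_m(\gamma,\gamma)$, and $J^\star=\langle d,(\mathcal I+\mathcal{AA}^*)^{-1}d\rangle$ shows that $\operatorname{gap}(0)\le\gamma^2$.

### 4.2 Measurement noise

With exact data, Theorem 2 needs systems of infinite order. A rational system can be identified from a single experiment, by switching on steps in the channels at different times and continuing the responses analytically. Any positive measurement tolerance removes this possibility.

**Theorem 3.** *Let $\eta>0$ and let $d$ be known exactly.*

*(a) Let Assumption 1 hold, and suppose each measurement of $\mathcal Bp_j$ or $\mathcal Aq_j$ in Algorithm 1 has an error of norm at most $\eta$. With $\sigma=\eta\sqrt k$,*

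$$
1+\operatorname{gap}(u_k)\le(1+\sigma)^4\Bigl(1+\bigl(\delta+2\sigma+r_k(\gamma+\sigma)\bigr)^2\Bigr).
$$

*(b) Let $Q=R=I$, $0<\delta\le\gamma$ and $N<m$. Suppose the response to an input $x$ may contain any error of norm at most $\eta\|x\|$. Then every deterministic learner has worst-case gap at least $\delta^2$, even if $G\in\mathfrak G_m(\gamma,\delta)$ is rational and $d$ is a free response of a minimal realization of $G$.*

*Proof.* See Appendix A.1. ∎

## 5. Extension to randomized experiments

The system in Lemma 2 depends on the learner's inputs, so a randomized learner may escape it. Bound (9) suggests how. Its main term is the square root of a sum over channels, and identifying a channel removes that channel from the sum.

**Theorem 4.** *Let $Q=R=I$ and $0<\delta\le\gamma$.*

*(a) If $2k\le N\le m$, then*

$$
\Gamma_{\rm ran}(N,m)\le\Bigl(\delta\sqrt{1-(N-2k)/m}+r_k\Bigr)^2.
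$$

*(b) If $N,m\to\infty$ with $N/m\to\theta\in[0,1]$ and $T,\gamma,\delta$ fixed, then*

$$
\frac{(1-\theta)\delta^2}{1+\theta\delta^2}\le\liminf\Gamma_{\rm ran}(N,m)\le\limsup\Gamma_{\rm ran}(N,m)\le(1-\theta)\delta^2.
$$

*Proof.* Choose $N-2k$ input channels uniformly at random and identify them by step experiments. Split the input as $u=(u^{(1)},u^{(2)})$ into identified and remaining channels, and write $\mathcal A=[\mathcal A_1\ \ \mathcal A_2]$. Let $\mathcal B_2$ and $\mathcal E_2$ be the rows of $\mathcal B$ and $\mathcal E$ belonging to the remaining channels.

The contraction $\mathcal C=(\mathcal I+\mathcal A_1\mathcal A_1^*)^{-1/2}$ is now known. For fixed $u^{(2)}$, put $f=\mathcal A_2u^{(2)}+d$. The best $u^{(1)}$ is $-\mathcal A_1^*\mathcal C^2f$. It gives the output $\mathcal C^2f$ and the cost

$$
\|\mathcal{CA}_2u^{(2)}+\mathcal Cd\|^2+\|u^{(2)}\|^2.
$$

Run Algorithm 1 on this reduced problem with the pair $\mathcal{CA}_2$, $\mathcal B_2\mathcal C$. This takes $2k$ experiments, whose data also determine $f$ and hence $u^{(1)}$.

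The reduced pair satisfies Assumption 1, with mismatch $\mathcal E_2\mathcal C$. Its optimal cost is $J^\star$, and its optimal output $\tilde y^\star$ satisfies $\mathcal C\tilde y^\star=y^\star$. Thus (9) gives

$$
\sqrt{J(u)-J^\star}\le\bigl(\|\mathcal E_2y^\star\|^2+\delta^2\|u^{\star(2)}\|^2\bigr)^{1/2}+r_k\sqrt{J^\star}.
$$

The signals $\mathcal Ey^\star$ and $u^\star$ do not depend on the random choice. By (8), the expression in parentheses has expectation at most $(1-(N-2k)/m)\delta^2J^\star$. Minkowski's inequality proves (a).

The upper bound in (b) follows by taking $k\to\infty$ with $2k\le N$ and $k/m\to0$, since $\Gamma_{\rm ran}=0$ for $N\ge m$. The lower bound is proved in Appendix A.2. ∎

**Remark 4** (Sharpness). For $\theta=0$ both bounds equal $\delta^2$, so Algorithm 1 is asymptotically optimal among randomized learners as well. For $0<\theta<1$, randomized learners are strictly better than deterministic ones, and the two bounds differ by the factor $1+\theta\delta^2$.

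## 6. Examples

Both examples are evaluated in closed form, with $Q=R=\Sigma=I$.

### 6.1 Example 1

Consider the static system

$$
G=\begin{bmatrix}0&a+\delta\\a&0\end{bmatrix},
$$

whose asymmetry is $\delta>0$, with $d$ supported in the first channel. If $R$ is replaced by $R/c$ in (5), the fixed point solves $u=-cGy$, and direct calculation gives

$$
\operatorname{gap}(u)=\left(\frac{\delta+(1-c)a}{1+ca(a+\delta)}\right)^2.
$$

At $a=0$ the fraction equals $\delta$, and its derivative in $a$ is $1-c(1+\delta^2)$. Hence $1+\delta^2$ is the *only* inflation factor that guarantees a gap of at most $\delta^2$ for all systems of asymmetry $\delta$.

Now take $a=-\delta/2$, which is analogous to [8, Example 2.4]. The unmodified fixed point has gap $\delta^2/(1-\delta^2/4)^2$, and it is unstable for every positive step size if $\delta>2$. At $\delta=1.9$ its gap is about $380$, against about $2.07$ with the inflated weight. Algorithm 1 finds the optimum of this example in two experiments.

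### 6.2 Example 2

Let $G=G_0(I+D)$, where $G_0=G_0'$ is a stable network with $\|G_0\|_\infty\le5$, and $D$ describes unknown actuator errors with $\|D\|_\infty\le0.01$. Then

$$
\|G-G'\|_\infty=\|G_0D-D'G_0\|_\infty\le0.1.
$$

The cost attained by Algorithm 1 therefore converges to within $1\%$ of the optimum, for every network size and horizon.

## 7. Conclusion

An asymmetry $\delta$ raises the finite-horizon cost attainable by time-reversal learning by at most the factor $1+\delta^2$. On the class $\mathfrak G_m(\gamma,\delta)$ with unit weights and $\gamma\ge\delta$, this factor cannot be improved by deterministic learners with fewer than $m$ experiments, or asymptotically by randomized learners with $o(m)$ experiments. The exact randomized price for $0<\theta<1$ and the recovery of infinite-horizon feedback gains remain open.

## Appendix A

The next lemma limits how much $N$ experiments can reveal, even though their delays span an infinite-dimensional space. For a scalar $\psi\in L^2(\mathbb R)$, let $\psi_t$ be the restriction of $\psi(\cdot-t)$ to $[0,T]$.

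**Lemma 3.** *Let $x_1,\dots,x_N\in\mathcal L$, and let $\Pi$ be the orthogonal projection onto the closed span $M$ of all $\mathcal D_\tau x_i$. Then*

$$
\sum_{j=1}^m\int_{\mathbb R}\|\Pi e_j\psi_t\|^2dt\le NT\|\psi\|^2.
$$

*Proof.* Divide $[0,T]$ into $L$ cells of length $h=T/L$, with normalized indicator functions $\chi_0,\dots,\chi_{L-1}$. Let $x_i^h$ be the cellwise average of $x_i$. Let $M_h$ be the span of the signals $\mathcal D_h^lx_i^h$, $0\le l<L$, and let $\Pi_h$ be the projection onto it. Then $\dim M_h\le NL$.

Expanding in the basis $e_j\chi_l$ of step functions gives

$$
\sum_j\int_{\mathbb R}\|\Pi_he_j\psi_t\|^2dt=\operatorname{tr}\Bigl[\Pi_h\Bigl(c_0\mathcal I+\sum_{l=1}^{L-1}c_l\bigl(\mathcal D_h^l+(\mathcal D_h^l)^*\bigr)\Bigr)\Bigr],
$$

where $c_l=\int_{\mathbb R}\langle\chi_0,\psi_t\rangle\langle\chi_l,\psi_t\rangle dt$. The operator $\mathcal D_h$ is nilpotent and leaves $M_h$ invariant, so all terms with $l\ge1$ have zero trace. Young's convolution inequality gives $c_0\le h\|\psi\|^2$. The trace is thus at most $NT\|\psi\|^2$.

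Delays are strongly continuous, so every element of $M$ is a limit of elements of $M_h$ as $h\to0$. Consequently $\limsup\operatorname{dist}(x,M_h)\le\operatorname{dist}(x,M)$, and so $\|\Pi x\|\le\liminf\|\Pi_hx\|$, for every $x\in\mathcal L$. Fatou's lemma finishes the proof. ∎

### A.1 Proof of Theorem 3

(a) Let $n_j$ be the error in $\mathcal Aq_j$. The nonzero $q_j$ are orthonormal, so $\tilde{\mathcal A}=\mathcal A+\sum_jn_j\langle q_j,\cdot\rangle$ reproduces the measurements and satisfies $\|\tilde{\mathcal A}-\mathcal A\|\le\sigma$. Define $\tilde{\mathcal B}$ in the same way from the $p_j$.

The noisy run is then an exact run for a pair that satisfies Assumption 1 with constants $\gamma+\sigma$ and $\delta+2\sigma$. The corresponding cost $\tilde J$ obeys

$$
\bigl|\tilde J(u)^{1/2}-J(u)^{1/2}\bigr|\le\sigma\|u\|.
$$

Both costs are at least $\|u\|^2$, so each is at most $(1+\sigma)^2$ times the other. Applying Theorem 1 to $\tilde J$ proves (a).

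(b) Fix $\lambda>0$ and a small $\kappa>0$. By the Weierstrass theorem there is a finite sum $\tilde\phi=\sum_{j\ge2}c_je^{-jt}$ with $\|\tilde\phi-\phi_\lambda\|\le\kappa$. Give the learner $d=e_1\tilde\phi$, answer its inputs $x_i$ with zero, and take $v,w$ from Lemma 2.

Let $v_n$ be the Fejér means of $v$ in the variable $(1-s)/(1+s)$. They are real-rational, have poles only at $-1$, satisfy $\|v_n\|_\infty\le1$, and converge to $v$ almost everywhere on the imaginary axis. Their operators therefore converge strongly to $\mathcal V$. Set

$$
G_\pm=\pm(1-\kappa)\delta e_1v_n+\beta e_1e_1'\sum_j\frac{c_j}{s+j},\qquad\beta>0.
$$

The second term adds no asymmetry. For large $n$ and small $\beta$, both systems lie in $\mathfrak G_m(\gamma,\delta)$ and satisfy $\|\mathcal G_\pm x_i\|\le\eta\|x_i\|$, so the zero answers are admissible. The two terms have disjoint poles. The parallel connection of their minimal realizations is thus minimal, and it has $d$ as a free response.

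Evaluate the costs at the learner's output and at $\mp\delta w/\mu^2$, as in Theorem 2, and let $n\to\infty$ and $\beta\to0$. The worst-case value of $1+\operatorname{gap}$ is then at least

$$
\frac{\|\tilde\phi\|^2}{(\mu^{-1}+e^{-\lambda T/m}+2\kappa)^2}.
$$

Finally, let $\kappa\to0$ and $\lambda\to\infty$. ∎

### A.2 Proof of the lower bound in Theorem 4

Following Yao's principle [19], we bound the average gap over a random system.

*Step 1: the random system.* Fix $\epsilon\in(0,1)$. Let $\mathcal F$ be the filter $b/(s+b)$, $b>0$, with impulse response $f$. For a scalar signal $\varphi$ of unit norm on $[0,T]$, put $\psi=f*\mathcal J\varphi$, so that $\|\psi\|\le1$. Taking $\varphi$ supported near $T$, and then $b$ large, ensures that

$$
\kappa:=\int_0^T(1-t/T)\psi(t)^2dt>1-\epsilon.
$$

These choices do not depend on $m$.

Let $W$ be a standard Brownian motion in $\mathbb R^m$, and write $\xi(x)=\int_0^Tx'\,dW$. With $\beta=\delta/(1+\epsilon)$, define

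$$
d=e_1\varphi,\qquad G=\beta e_1v,\qquad v(s)=\frac b{s+b}X(s),\qquad X(s)=\frac1{\sqrt{mT}}\int_0^Te^{-s(T-\tau)}dW(\tau)'.
$$

Integration by parts shows that $v\in H^\infty$ for every continuous path. It also gives, pathwise and for all inputs,

$$
\mathcal Vu(t)=\frac{\xi(\mathcal D_{T-t}\mathcal Fu)}{\sqrt{mT}}. \tag{11}
$$

It follows that $\langle\varphi,\mathcal Vu\rangle=\xi(\psi*u)/\sqrt{mT}$. Hence $w:=\mathcal V^*\varphi$ has the components

$$
w_j(t)=\frac{\xi(e_j\psi_t)}{\sqrt{mT}}. \tag{12}
$$

*Step 2: concentration.* By (12), $\|w\|^2$ is the average of $m$ independent copies of a variable with mean $\kappa$, so it tends to $\kappa$ in probability.

Similarly, $Y(\omega)=|X(i\omega)|^2-1$ is the average of $m$ independent copies of a smooth centered process. That process and its derivative are quadratic in Gaussian variables whose variances are bounded uniformly in $\omega$. Therefore $\mathbb E(Y^2+\dot Y^2)\le C/m$, where $C$ depends only on $T$.

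Put $\rho(\omega)=b^2/(b^2+\omega^2)$. The inequality $\sup g^2\le\int(g^2+\dot g^2)$, applied to $g=\rho Y$, gives $\mathbb E\sup_\omega(\rho Y)^2=O(1/m)$. Since $|v(i\omega)|^2=\rho(1+Y)$, the event

$$
\Omega=\{\|v\|_\infty\le1+\epsilon,\ \|w\|^2\ge1-\epsilon\}
$$

has probability tending to one. On $\Omega$ we have $G\in\mathfrak G_m(\gamma,\delta)$, as in Theorem 2. Testing the input $-\beta w/\mu^2$ and using $\beta\|\mathcal V\|\le\delta$ gives, on $\Omega$,

$$
J^\star\le1-\frac{\beta^2\|w\|^2}{\mu^2}\le1-\frac{(1-\epsilon)\beta^2}{\mu^2}=:J_\epsilon. \tag{13}
$$

*Step 3: what the experiments reveal.* Fix the learner's random seed. Let $x_1,\dots,x_N$ be its inputs, and let $\Pi_i$ project onto the closed span of the delays of $\mathcal Fx_1,\dots,\mathcal Fx_i$. We claim that, given the first $i$ responses, $\xi$ is Gaussian and $\xi(x)$ has variance $\|(\mathcal I-\Pi_i)x\|^2$.

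This holds for $i=0$. Given the first $i$ responses, the input $x_{i+1}$ is fixed. By (11) and continuity, observing its response amounts to observing the countable Gaussian family $\xi(\mathcal D_\tau\mathcal Fx_{i+1})$ with $\tau$ rational. Gaussian conditioning is orthogonal projection, which proves the claim for $i+1$.

Let $\bar w$ be the conditional mean of $w$ given all the data. The law of total variance, (12) and Lemma 3 give

$$
\mathbb E\|\bar w\|^2=\frac1{mT}\,\mathbb E\sum_j\int_0^T\|\Pi_Ne_j\psi_t\|^2dt\le\frac Nm. \tag{14}
$$

*Step 4: the learner's cost.* We may assume that the returned input satisfies $\|u\|\le1$, since otherwise replacing it by zero lowers the cost. Projecting the output onto $d$ gives

$$
J(u)\ge Z:=(1+\beta\langle w,u\rangle)^2+\|u\|^2.
$$

The input $u$ is determined by the data, so

$$
\mathbb E[Z\mid\text{data}]\ge(1+\beta\langle\bar w,u\rangle)^2+\|u\|^2\ge\frac1{1+\beta^2\|\bar w\|^2}.
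$$

Jensen's inequality and (14) yield $\mathbb EZ\ge1/(1+\delta^2N/m)$.

Since $w$ is Gaussian, $\mathbb E\|w\|^4\le3\kappa^2\le3$. Thus $\mathbb EZ^2$ is bounded, and $\mathbb E[Z\mathbf 1_{\Omega^c}]\to0$ uniformly over learners and seeds. Averaging over the seed, conditioning the system on $\Omega$ and using (13), we obtain

$$
1+\Gamma_{\rm ran}(N,m)\ge\frac1{J_\epsilon}\Bigl(\frac1{1+\delta^2N/m}-o(1)\Bigr).
$$

Let $m\to\infty$, and then $\epsilon\to0$, so that $J_\epsilon\to1/(1+\delta^2)$. This gives

$$
\liminf\Gamma_{\rm ran}(N,m)\ge\frac{1+\delta^2}{1+\theta\delta^2}-1=\frac{(1-\theta)\delta^2}{1+\theta\delta^2}.\qquad∎
$$
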